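# A Universal Speed Limit for SMOTE-Generated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

SMOTE enlarges a minority class by interpolating between neighboring observations, and its output is known to converge to the source distribution. We determine how fast this convergence can be. For every continuous distribution on the line, the Kolmogorov–Smirnov error with $n$ observations and neighbor rank $k$ is at most $k/n$, and is at least a universal multiple of $k/n$ infinitely often. For the Kullback–Leibler divergence we give an exact series test for the attainable rates. No continuous distribution in any dimension attains $(\log n)/n^2$, whereas a smooth density attains $(\log n)^{1+\varepsilon}/n^2$. A distribution with a finite moment cannot beat order $1/n$. Finally, lowering the rank never worsens a rate of convergence and never improves its exponent.

## 1 Introduction

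When one class is scarce, a common remedy is to add synthetic members of that class. The Synthetic Minority Over-sampling Technique (SMOTE) [4] places each new point on the segment from an observation to one of its neighbors. Its usefulness depends on how closely the synthetic variable $Z$ follows the original variable $X$.

Kamalov, Sulieman and Pedrycz [11] proved on the real line that $Z$ converges to its seed in probability, and in mean if the support is compact. They also argued that a lower rank $k$ converges faster, and measured the Kolmogorov–Smirnov (KS) and Kullback–Leibler (KL) errors numerically. Their theorems give no rate. Their comparison of ranks concerns the distance from $Z$ to the seed, which need not reflect the distance between the two laws.

We determine how far these conclusions can be strengthened. Our lower bounds apply to each individual distribution and require neither smoothness nor a density.

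1. **Exact KS order.** For every continuous law on $\mathbb R$, the limit superior of $n$ times the KS error lies between $ck$ and $k$, where $c>0$ is absolute (Theorem 3.1).

2. **A series test for KL rates.** Under mild monotonicity conditions on $\ell$, some continuous law has KL error $O(\ell(n)/n^2)$ if and only if
$$\sum_n \frac1{n\,\ell(n)}<\infty$$
(Theorems 3.2 and 3.3).

3. **The role of the tails.** A KL error of $o(1/n)$ forces every moment of positive order to be infinite. All log-concave laws, including the uniform, Gaussian and exponential examples of [11], have exact order $k/n$ (Theorems 3.2 and 3.4).

4. **The effect of the rank.** A rate that holds at one rank holds at all lower ranks, in every convex measure of error. Conversely, a polynomial KL or total variation rate for $k=1$ holds for every fixed $k$ up to logarithms (Theorem 4.1).

Section 2 reviews earlier work. Section 3 proves the lower bounds and constructs the extremal densities. Section 4 compares ranks, and Section 5 concludes.

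## 2 Background

Elreedy and Atiya [8] computed the mean and covariance of SMOTE samples, and Elreedy, Atiya and Kamalov [9] derived an integral formula for their density. Kamalov [10] studied convergence through order statistics. Sakho, Malherbe and Scornet [13] proved convergence of the synthetic law when the number of neighbors is $o(n)$. They also showed that the synthetic density vanishes at the boundary when the source density is bounded above and below on a ball. That result is the closest precedent for our lower bounds, but it says nothing about laws whose support has no boundary.

Another line of work concerns learning from a given oversampled data set. Ahmad et al. [1] and Xia and Klusowski [16] obtained risk bounds containing a term of order $n^{-1/d}$, and Lyu et al. [12] analyzed the bias through nearest neighbor edge lengths. To our knowledge, no earlier result gives a lower bound for every continuous law or identifies the fastest attainable rate. For kernel density estimates, the analogous question was studied by Devroye and Penrod [7].

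We use several classical tools: the Beta law for the mass of a nearest neighbor ball [2], the cone argument for nearest neighbors [14], and the recurrence between consecutive order statistics [5]. The Beta identity in Lemma 2 is an iterated form of that recurrence.

## 3 Main Results

Let $X$ have law $\mu$ on $\mathbb R^d$. We always assume that $\mu$ is *continuous*, meaning that it has no atoms. Let $X_1,\dots,X_n$ be i.i.d. copies of $X$.

> **Algorithm 1 (SMOTE-$k$).** Given the sample and a rank $1\le k<n$:
> 1. Select a seed $X_i$ uniformly.
> 2. Let $Y$ be its $k$-th nearest Euclidean neighbor, with ties broken at random.
> 3. Draw $\lambda\sim U(0,1)$ and return $Z=X_i+\lambda(Y-X_i)$.

Write $\nu_{n,k}$ for the unconditional law of $Z$. By exchangeability we may take $X_1$ as the seed. In all limits, $\mu$ and $k$ are fixed and $n\to\infty$.

We use the squared Hellinger distance $H^2(\nu,\mu)=\int(\sqrt{d\nu}-\sqrt{d\mu})^2$ and the standard inequalities [15, §2.4]
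$$H^2(\nu,\mu)\le \mathrm{KL}(\nu\|\mu)\le\chi^2(\nu\|\mu).$$
Since $H^2$ is symmetric, a lower bound on it applies to both directions of KL. If $\nu(A)<\mu(A)$, then
$$H^2(\nu,\mu)\ge\big(\sqrt{\mu(A)}-\sqrt{\nu(A)}\big)^2\ge\frac{(\mu(A)-\nu(A))^2}{4\mu(A)}.\tag{1}$$

A *convex error* is a functional $D\ge0$ with $D(\sum w_m\nu_m)\le\sum w_mD(\nu_m)$ for all countable mixtures. The KS, total variation, 1-Wasserstein, $H^2$ and KL discrepancies from $\mu$ are examples.

### 3.1 Reduction to the nearest neighbor

Let $\beta_{n,k}$ be the $\mathrm{Beta}(k,n-k)$ density.

**Lemma 1.** *There are probability measures $Q_t$, $0<t<1$, depending only on $\mu$, such that $\nu_{n,k}=\int_0^1Q_t\,\beta_{n,k}(t)\,dt$.*

*Proof.* Break ties with independent uniform labels $V_i$. For $i\ge2$ put
$$T_i=\mu\{y:|y-X_1|<|X_i-X_1|\}+V_i\,\mu\{y:|y-X_1|=|X_i-X_1|\}.$$
Given $X_1$, the $T_i$ are i.i.d. uniform, and their order is almost surely the neighbor order. Moreover, $(X_1,X_i,V_i)$ is independent of $(T_j)_{j\ne i}$. Take $Q_t$ to be the law of $X_1+\lambda(X_2-X_1)$ given $T_2=t$. The claim follows because the $k$-th smallest of $n-1$ uniform variables has density $\beta_{n,k}$. ∎

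**Lemma 2.** *The law $\nu_{n,k}$ is a mixture of the laws $\nu_{m,k+1}$, $m>n$. For every convex error $D$ and every $\theta>0$,*
$$D(\nu_{n,k})\le\sup_{m>n}D(\nu_{m,k+1}),\tag{2}$$
$$\limsup n^\theta D(\nu_{n,k+1})\ge\Big(1+\frac\theta k\Big)\limsup n^\theta D(\nu_{n,k}).\tag{3}$$

*Proof.* The geometric series $t^{k-1}(1-t)^{n-k-1}=\sum_{m>n}t^k(1-t)^{m-k-2}$ gives
$$\beta_{n,k}=\sum_{m>n}w_m\beta_{m,k+1},\qquad w_m=\frac{k\,(n-1)\cdots(n-k)}{(m-1)\cdots(m-k-1)}.$$
Integrating shows that $\sum w_m=1$. Lemma 1 now gives the mixture and (2).

Uniformly in $m>n$ we have $w_m=(1+o(1))kn^k/m^{k+1}$. Hence $\sum w_m(n/m)^\theta\to k/(k+\theta)$, which gives (3). ∎

Taking $\theta=1$ and iterating, we obtain
$$\limsup nD(\nu_{n,k})\ge k\limsup nD(\nu_{n,1}).\tag{4}$$

### 3.2 Lower bounds for every distribution

The points equidistant from two distinct points form a hyperplane. By Fubini's theorem, $|X-o|$ therefore has no atoms for almost every $o\in\mathbb R^d$. SMOTE commutes with translations, so we take such a point as the origin. Then $\tau(r)=P(|X|>r)$ is continuous.

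Put $\alpha=9+8\cdot3^d$. Call $\mu$ *light* if $r^\alpha\tau(r)\to0$ as $r\to\infty$, and *heavy* otherwise. We first show that a light law loses half of the mass of a suitably chosen tail.

**Lemma 3.** *If $\mu$ is light, then for infinitely many $n$ there is a set $A=\{|x|>r\}$ with $\mu(A)\ge4^{-\alpha-2}/n$ and $\nu_{n,1}(A)\le\mu(A)/2$.*

*Proof.* Choose $r_0\ge0$ with $\tau(r_0)>0$ arbitrarily small. The function $(r-r_0)^\alpha\tau(r)$ attains a positive maximum on $[r_0,\infty)$, say at $r_1$. Put $p=\tau(r_1)\le\tau(r_0)$ and
$$U(x)=\frac{|x|-r_0}{r_1-r_0},\qquad A=\{U>1\},\qquad W=\{U>1/2\}.$$
Then $\mu(A)=p$, and maximality gives $P(U(X)>u)\le pu^{-\alpha}$ for $u>0$. Hence
$$\mu(W)\le2^\alpha p,\qquad E(U(X)-1)_+\le\frac p{\alpha-1}.$$

Take $n=\lfloor4^{-\alpha-1}/p\rfloor$ and consider the $n$ segments joining each sample point to its nearest neighbor. Since $U$ is convex, a segment meeting $A$ has an endpoint $x\in A$. Let $y$ be its other endpoint.

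**Case 1: $y\in W$.** The probability that the seed and some other sample point both lie in $W$ is at most $n\mu(W)^2\le p/4$.

**Case 2: $y\notin W$.** Here $U((1-s)x+sy)\le U(x)-s/2$, so the fraction of the segment in $A$ is at most $2(U(x)-1)$. Two points having $x$ as a nearest neighbor subtend an angle of at least $60^\circ$ at $x$. By a volume bound there are at most $3^d$ such points, so $x$ is an endpoint of at most $1+3^d$ segments. Averaging over the seed, this case contributes at most
$$2(1+3^d)\,E(U(X)-1)_+\le p/4.$$

Thus $\nu_{n,1}(A)\le p/2$. As $p\to0$, we have $n\to\infty$ and $np\to4^{-\alpha-1}$. ∎

A heavy tail may lose only a vanishing fraction of its mass, so we track the net flow across spheres instead. For $j\ge0$ define
$$S_j=\{2^j<|x|\le2^{j+1}\},\qquad m_j=\mu(S_j),\qquad \Phi_n(j)=(\mu-\nu_{n,1})\{|x|>2^j\}.$$
Let $B=4^{\alpha+1}$ and $c_0=1/(500B^2)$. Call $j\ge2$ *regular* if
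$$m_j=\max_{i\ge j}m_i>0\qquad\text{and}\qquad m_{j-1},\,m_{j-2}\le Bm_j.$$
For regular $j$ put $n(j)=\lfloor c_0/m_j\rfloor$. Since $m_j\to0$, we have $n(j)\to\infty$ and $n(j)m_j\to c_0$ as $j\to\infty$ through regular indices.

**Lemma 4.** *Let $\mu$ be heavy.*

*(i) There are infinitely many regular indices.*

*(ii) For all $n$ and $j$, $\Phi_n(j)\le4\max_{i\ge j}m_i$.*

*(iii) For all large regular $j$, $\Phi_{n(j)}(j)\ge m_j/4$.*

*Proof.* (i) For each $J$, choose an index maximizing $2^{-(\alpha+1)(J-i)_+}m_i$ over $i\ge0$. Any such index that is at least $2$ is regular. If the chosen indices stayed bounded, we would have $m_J=O(2^{-(\alpha+1)J})$, and $\mu$ would be light.

(ii) A segment starting at $x\in S_i$, $i\ge j$, travels at least $|x|-2^j$ before entering the ball of radius $2^j$. Its length inside that ball is at most $2^{j+1}$. The fraction inside is therefore at most $2^{j+1}/(|x|+2^j)\le2^{j+1-i}$. It follows that
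$$\Phi_n(j)\le P(|X_1|>2^j\ge|Z|)\le\sum_{i\ge j}2^{j+1-i}m_i\le4\max_{i\ge j}m_i.$$

(iii) Fix $\rho$ with $P(|X|\le\rho)\ge1/2$. Assume $2^{j-1}\ge\rho$, and write $n=n(j)$. The set $W=S_{j-2}\cup\dots\cup S_{j+2}$ has mass at most $5Bm_j$. Let $G$ be the event that both of the following hold:

- one of $X_2,\dots,X_n$ has norm at most $\rho$;
- if $X_1\in W$, then no other sample point lies in $W$.

Then
$$P(G^c)\le2^{1-n}+n\mu(W)^2\le2^{1-n}+m_j/20.$$
On $G$, the nearest neighbor satisfies $|Y|\le2|X_1|+\rho$.

Suppose $G$ holds and $X_1\in S_j$. Then $|Y|\le2^{j+3}$ and $Y\notin W$, so $|Y|\le2^{j-2}$. Consequently $|Z|\le2^j$ whenever $\lambda\ge4/7$.

An outward crossing $|X_1|\le2^j<|Z|$ is impossible on $G$. It would imply $2^j<|Y|\le2^{j+2}$ and $|X_1|\ge(|Y|-\rho)/2>2^{j-2}$, placing both points in $W$. Hence
$$\Phi_n(j)\ge\tfrac37m_j-2P(G^c)\ge\big(\tfrac37-\tfrac1{10}\big)m_j-2^{2-n}.$$
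Since $m_j\sim c_0/n$, this exceeds $m_j/4$ for large $j$. ∎

**Theorem 3.1.** *There is $c_d>0$ such that, for every continuous $\mu$ on $\mathbb R^d$ and every $k$,*
$$\limsup\ n\sup_{A\text{ a ball}}|\nu_{n,k}(A)-\mu(A)|\ge c_dk.$$
*If $d=1$, then*
$$\mathrm{KS}(\nu_{n,k},\mu)\le\frac kn\quad\text{for all }n>k,\qquad\limsup n\,\mathrm{KS}(\nu_{n,k},\mu)\ge\frac{c_1k}2.$$

*Proof.* For $k=1$, the first claim follows from Lemma 3 or from Lemma 4(i) and (iii). Inequality (4) extends it to every $k$. On the line, the error on an interval is at most twice the KS error, which gives the last claim.

For the upper bound, fix $z\in\mathbb R$. Then
$$P(Z\le z)-P(X_1\le z)=P(Z\le z<X_1)-P(X_1\le z<Z).$$
If $Z\le z<X_1$, then $Y\le z$, so at most $k-1$ sample points lie in $(z,X_1)$. The seed is thus among the $k$ smallest points above $z$, which has probability at most $k/n$. The same argument bounds the second probability. Both terms lie in $[0,k/n]$, so their difference is at most $k/n$ in absolute value. ∎

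Pinsker's inequality and Theorem 3.1 exclude a KL error of $o(n^{-2})$. To find the exact limit, we compare the flows across successive spheres. A small Hellinger error at one sample size requires a wide annulus over which the flow decays, and these annuli must share a total mass of one.

Call $\ell:[1,\infty)\to[1,\infty)$ a *gauge* if $\ell$ is nondecreasing and $\ell(x)/x$ is nonincreasing with limit $0$. For example, $(1+\varepsilon+\log x)^{1+\varepsilon}$ is a gauge for every $\varepsilon\ge0$.

**Theorem 3.2.** *Let $\mu$ be any continuous law on $\mathbb R^d$.*

*(a) If $\ell$ is a gauge with $\sum_n1/(n\ell(n))=\infty$, then for every $k$,*
$$\limsup\frac{n^2}{\ell(n)}H^2(\nu_{n,k},\mu)=\infty.$$

*(b) If $E|X|^\delta<\infty$ for some $\delta>0$, there is $c_\mu>0$ such that $\limsup nH^2(\nu_{n,k},\mu)\ge c_\mu k$ for every $k$.*

*Proof.* Since $\ell(n)/n^2$ is nonincreasing, (2) and (4) reduce both parts to $k=1$. Write $H_n^2=H^2(\nu_{n,1},\mu)$. Failure of either conclusion implies
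$$nH_n^2\to0,\tag{5}$$
so we assume (5). By Lemma 3 and (1), $\mu$ is heavy.

For a large regular $j$, let $j^+$ be the largest index with $m_{j^+}>m_j/32$. Put $A_j=S_j\cup\dots\cup S_{j^+}$. Lemma 4 gives
$$\mu(A_j)-\nu_{n(j),1}(A_j)=\Phi_{n(j)}(j)-\Phi_{n(j)}(j^++1)\ge\frac{m_j}4-\frac{m_j}8.$$
Therefore, by (1),
$$H_{n(j)}^2\ge\frac{m_j^2}{256\,\mu(A_j)}\ge\frac{m_j}{256\,(j^+-j+1)}.\tag{6}$$
Together with (5), this shows that $j^+-j\to\infty$ along regular indices.

If $j^+\ge j+2$, then $j^+$ is itself regular. Indeed, all later shells have mass at most $m_j/32<m_{j^+}$, and the two preceding shells have mass at most $m_j<32m_{j^+}\le Bm_{j^+}$. Starting from a large regular $j_0$, we thus obtain regular indices $j_{l+1}=j_l^+$ with
$$j_{l+1}-j_l\to\infty,\qquad m_{j_l}\ge32^{-l}m_{j_0}.$$
For every $\delta>0$ it follows that $E|X|^\delta\ge2^{\delta j_l}m_{j_l}\to\infty$. This proves (b).

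For (a), put $n_l=n(j_l)$, so that $n_l\le C\,32^l$. Each shell belongs to at most two of the sets $A_{j_l}$. The first inequality in (6) therefore gives
$$\sum_l\frac1{n_l^2H_{n_l}^2}\le C'\sum_l\mu(A_{j_l})\le2C'.$$
If $H_n^2=O(\ell(n)/n^2)$, we conclude that $\sum_l1/\ell(C\,32^l)<\infty$. By Cauchy condensation, $\sum_n1/(n\ell(n))<\infty$, a contradiction. ∎

### 3.3 Densities that attain the limits

Let $d=1$, and let $\mu$ have a density $f$ that is positive and continuous on an open interval and zero elsewhere. Fix $t\in(0,1)$. The *window* of a seed $x$ is the interval $[a,b]=[x-r(x),x+r(x)]$ of mass $t$.

Given $X_1=x$ and $T_2=t$, the point $X_2$ equals $b$ or $a$ with respective probabilities
$$p_+=\frac{f(b)}{f(a)+f(b)}=\frac{1-r'}2,\qquad p_-=\frac{1+r'}2.$$
The expressions in $r'$ follow by differentiating $\int_a^bf=t$ and hold almost everywhere. The function $r$ is 1-Lipschitz, so $a$ and $b$ are nondecreasing in $x$. The density of $Q_t$ is
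$$q_t(z)=\int_{x<z<b(x)}\frac{f(x)p_+(x)}{r(x)}\,dx+\int_{a(x)<z<x}\frac{f(x)p_-(x)}{r(x)}\,dx.\tag{7}$$
We also need the density of $\nu_{2,1}$, namely
$$q(z)=\int_0^1q_t(z)\,dt=2\iint_{x<z<x'}\frac{f(x)f(x')}{x'-x}\,dx\,dx'.\tag{8}$$

**Lemma 5.** *If $q/f$ is bounded, then for fixed $k$ and $t_0\in(0,1)$ there is $c>0$ with*
$$\mathrm{KL}(\nu_{n,k}\|\mu)\le2\int_0^{t_0}\chi^2(Q_t\|\mu)\,\beta_{n,k}(t)\,dt+O(e^{-cn}).$$

*Proof.* Split the relative density error $\int(q_t/f-1)\beta_{n,k}\,dt$ at $t_0$. Apply Cauchy–Schwarz to the first part. The second part is at most $(q/f+1)\sup_{t>t_0}\beta_{n,k}(t)$ in absolute value, which is exponentially small. Finally use $\mathrm{KL}\le\chi^2$. ∎

The next construction rests on the fact that (7) reproduces the nonintegrable function $1/x$ on $(0,\infty)$ exactly. We choose a density whose tail departs from $1/x$ as slowly as integrability allows.

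**Theorem 3.3.** *Let $\ell$ be a gauge with $\sum_n1/(n\ell(n))<\infty$. There are a smooth, positive, even density on $\mathbb R$ and a constant $C$ such that, for every $k$,*
$$\limsup\frac{n^2}{\ell(n)}\mathrm{KL}(\nu_{n,k}\|\mu)\le Ck^2.$$

*Proof.* Constants below may depend on $\ell$. Let $\eta$ be a smooth probability density with compact support in $(1,2)$. For $y\ge1$ define
$$\log g(y)=-\int\log\big(w\ell(w)\big)\,\frac{\eta(w/y)}y\,dw.$$
The function $\log(w\ell(w))$ is increasing and varies by at most $\log4$ on $[y,2y]$. Hence $g$ is decreasing and comparable to $1/(y\ell(y))$. The $y$-derivatives of the kernel integrate to zero, so
$$g(y)\asymp\frac1{y\ell(y)},\qquad|(\log g)^{(i)}(y)|\le\frac{C_i}y\quad(i\ge1).\tag{9}$$
The series condition makes $g$ integrable. Extend $g(\log|x|)/|x|$ from $|x|\ge e$ to a smooth, positive, even function. Normalize it to a density $f$, absorbing the constant into $g$.

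We will show that, for all $t$ below a small constant $t_0$,
$$\left|\frac{q_t(z)}{f(z)}-1\right|\le
\begin{cases}
Ct^2,&|z|\le e^3,\\[4pt]
\dfrac Cy\min\Big\{1,\dfrac{t^2}{g(y)^2}\Big\},&|z|=e^y\ge e^3.
\end{cases}\tag{10}$$
By symmetry, take $z\ge0$. In the second range put $h=t/g(y)$. The constant $h_0>0$ separating the two cases below is chosen in Case 2.

**Case 1: $z\ge e^3$ and $h\ge h_0$.** Take $t_0\le\mu[e,e^2]$. Every seed $x\ge e^2$ then has $a(x)>e$, and hence $b(x)<2x$. In particular $b(z/2)<z$, so only seeds $x>z/2$ contribute to (7).

For a seed whose window contains $z$, put
$$u=\frac ab=e^{-L},\qquad\pi=\frac{f(b)}{f(a)}=u\,\frac{g(\log b)}{g(\log a)}\le u,\qquad u_0=e^{-h}.$$
The interval $[\log a,\log b]$ has length $L$ and contains $y$, and $g$ integrates to $t$ over it.

If $L\le y/2$, then on this interval $g/g(y)$ is comparable to $1$ and equals $1+O(L/y)$. Thus $h\asymp L$ and $h=L+O(L^2/y)$, which gives
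$$|u-u_0|\le Ce^{-cL}L^2/y,\qquad|\pi-u|\le Ce^{-L}L/y.$$
If $L>y/2$, integrating over a subinterval of length $y/2$ containing $y$ gives $h\ge cy$. Then $u$, $\pi$ and $u_0$ are all at most $e^{-cy}$. In either situation,
$$|u-u_0|+|\pi-u_0|\le C/y,\qquad\max(u,u_0)\le1-c,\tag{11}$$
where the last inequality uses $h\ge h_0$.

Substitute $w=z/x$ in (7), and use $x/r=(1+u)/(1-u)$. With $\gamma(w)=g(y-\log w)/g(y)$, we obtain
$$\frac{q_t(z)}{f(z)}=\int_1^{w_1}\gamma\,\frac\pi{1+\pi}\,\frac{1+u}{1-u}\,dw+\int_{w_0}^1\gamma\,\frac1{1+\pi}\,\frac{1+u}{1-u}\,dw.\tag{12}$$
Here $w_1=2/(1+u)$ at the seed with $b=z$, and $w_0=2u/(1+u)$ at the seed with $a=z$. If the latter seed does not exist, then $w_0=0$. In that situation all $x>z$ contribute and $u\le z/x\to0$, so (11) gives $u_0\le C/y$. Thus, always,
$$w_1=\frac2{1+u_0}+O(1/y),\qquad w_0=\frac{2u_0}{1+u_0}+O(1/y).$$

On $(0,2)$ the function $\gamma$ is bounded, and (9) gives $|\gamma(w)-1|\le C|\log w|/y$. We may therefore replace $\gamma$ by $1$, and both $u$ and $\pi$ by $u_0$, throughout (12) at a total cost of $O(1/y)$. The resulting expression is
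$$\frac{1+u_0}{1-u_0}\left[\frac{u_0}{1+u_0}\cdot\frac{1-u_0}{1+u_0}+\frac1{1+u_0}\cdot\frac{1-u_0}{1+u_0}\right]=1.\tag{13}$$
This proves (10) in Case 1. For the function $1/x$, the replacements are exact for every $h>0$, so (13) also proves the invariance stated before the theorem.

**Case 2: $z\le e^3$ or $h<h_0$.** Consider (7) with a smooth positive function $\varphi$ in place of $f$ and a small window mass $h$. Write $r=h\varrho(x,h)$, where
$$\varrho\int_{-1}^1\varphi(x+h\varrho v)\,dv=1.$$
The derivative of the left side in $\varrho$ is $\varphi(x+h\varrho)+\varphi(x-h\varrho)$. By the implicit function theorem, $\varrho$ is smooth and even in $h$ for $|x-z|\le1/4$ and $|h|\le h_0$. Choose $h_0$ so that $|h\varrho|<1/4$ and $|h\varrho_x|\le1/2$ there. Since $a$ and $b$ are monotone, no other seeds contribute.

Substituting $z=x+vh\varrho(x,h)$ turns (7) into
$$\frac12\int_{-1}^1\varphi(x)\,\frac{1-\operatorname{sgn}(v)\,h\varrho_x}{1+vh\varrho_x}\bigg|_{x=x(v,h)}dv.\tag{14}$$
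This expression is smooth in $h$ and equals $\varphi(z)$ at $h=0$. The substitution $v\mapsto-v$ shows that it is even in $h$. If $\varphi$ depends smoothly on a parameter $s$, then (14) is jointly smooth in $(s,h)$. Both $h_0$ and the bounds on its derivatives through order three depend only on a positive lower bound for $\varphi$ on $[z-\frac12,z+\frac12]$ and on bounds for finitely many derivatives of $\varphi$ there.

Taking $\varphi=f$ and $h=t$ proves the first line of (10).

For $z=e^y\ge e^3$, rescale space by $z$ and mass by $g(y)$. This leaves $q_t(z)/f(z)$ unchanged, moves $z$ to $1$, and changes the window mass to $h=t/g(y)$. The density becomes $\varphi_{1/y}$, where
$$\varphi_s(\xi)=\frac{e^{s\psi(\xi)}}\xi,\qquad\psi(\xi)=y\log\frac{g(y+\log\xi)}{g(y)},\qquad0\le s\le1.$$
By (9), $\psi$ and each of its derivatives are bounded on $[\frac12,\frac32]$, uniformly in $y$. Let $R(s,h)$ be the relative error of (14) for $\varphi_s$. Since $R(s,0)=\partial_hR(s,0)=0$ for all $s$, we have $|\partial_sR|\le Ch^2$. By (13), $R(0,h)=0$. Hence $|R(1/y,h)|\le Ch^2/y$, which completes the proof of (10).

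**Integration.** Let $y_t\le1/t$ solve $y_t\ell(y_t)=1/t$. From (9) and (10),
$$\begin{aligned}
\chi^2(Q_t\|\mu)&\le Ct^4+Ct^4\int_1^{y_t}y\,\ell(y)^3\,dy+C\int_{y_t}^\infty\frac{dy}{y^3\ell(y)}\\
&\le Ct^2\ell(y_t)\le Ct^2\ell(1/t).
\end{aligned}$$

Next we check that $q\le Cf$. Note that $f(x)\asymp g(\log(e+|x|))/(1+|x|)$. For $z\ge0$, the pairs in (8) with both points within $(1+z)/2$ of $z$ contribute at most $C(1+z)f(z)^2\le Cf(z)$. Every other pair has $x'-x\ge(1+x')/3$, so these pairs contribute at most
$$6\int_z^\infty\frac{f(x')}{1+x'}\,dx'\le Cf(z).$$

Finally, $\ell(1/t)\le\ell(n)(1+1/(nt))$ because $\ell$ is a gauge. For $T\sim\mathrm{Beta}(k,n-k)$, this gives
$$E\big[T^2\ell(1/T)\big]\le\ell(n)\,\frac{k(k+1)+k}{n^2}.$$
Lemma 5 completes the proof. ∎

Placing this law on a line in $\mathbb R^d$ shows that the series test is exact among continuous laws in every dimension. The next theorem shows that Theorem 3.2(b) is also sharp.

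**Theorem 3.4.** *There are absolute constants $c,C>0$ such that every log-concave density on $\mathbb R$ satisfies, for every $k$,*
$$ck\le\limsup n\,\mathrm{KL}(\nu_{n,k}\|\mu)\le Ck.$$

*Proof.* Log-concave laws have exponentially decaying tails, so the lower bound follows from Lemma 3, (1) and (4).

Let $F$ be the distribution function. The function $I=f\circ F^{-1}$ is positive and concave on $(0,1)$ [3]. Thus $I(v)/v$ is nonincreasing and $I(v)/(1-v)$ is nondecreasing. By reflection, it suffices to treat points $z$ with $v=F(z)\le1/2$. For all $v'\in(0,1)$,
$$|I(v')/I(v)-1|\le|v'-v|/v.\tag{15}$$
Let $t\le1/10$.

**Case 1: $v\ge2t$.** On every window containing $z$, (15) gives $|f/f(z)-1|\le t/v\le1/2$. Up to factors $1+O(t/v)$, the probabilities $p_\pm$ equal $1/2$, while $r$ and the lengths of both ranges in (7) equal $t/(2f(z))$. Hence $q_t(z)/f(z)=1+O(t/v)$.

**Case 2: $v<2t$.** Every window containing $z$ has $F(b)\le3t$, so $f\le2I(3t)$ on it. Therefore
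$$1/r\le4I(3t)/t\le12f(z)/v.$$
The seeds in the first integral of (7) have mass at most $v$. In the second integral, $f(x)\le2f(b)$ gives $f(x)p_-\le2f(a)p_+=f(a)a'(x)$, whose integral over $\{a(x)<z\}$ is at most $v$. Thus $q_t(z)\le24f(z)$.

Combining the two cases,
$$\chi^2(Q_t\|\mu)\le C\int_0^{1/2}\min\{1,t^2/v^2\}\,dv\le Ct.$$

To bound $q$, put $v_1=F(x)$, $v_2=F(x')$ and $\sigma=\max(v-v_1,v_2-v)$ in (8). By (15),
$$x'-x=\int_{v_1}^{v_2}\frac{dv'}{I(v')}\ge\frac v{f(z)}\log(1+\sigma/v).$$
Over $0<v_1<v<v_2<1$, the integral of $1/\log(1+\sigma/v)$ is $O(v)$ where $\sigma>v$ and $O(v^2)$ where $\sigma\le v$. Hence $q\le Cf$. Lemma 5 and $\int t\,\beta_{n,k}(t)\,dt=k/n$ give the upper bound. ∎

### 3.4 General SMOTE

The usual algorithm, SMOTE-$K$, draws the rank uniformly from $\{1,\dots,K\}$. Its law is the mixture $\bar\nu_{n,K}=K^{-1}\sum_{k\le K}\nu_{n,k}$.

**Corollary 1.** *Theorems 3.1–3.4 hold for $\bar\nu_{n,K}$, with $(K+1)/2$ in place of $k$ in the bounds.*

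*Proof.* The upper bounds follow by convexity, after enlarging $C$ in Theorem 3.3. For the lower bounds, let $n\ge K+2$. Then
$$\frac1K\sum_{k\le K}\beta_{n,k}(t)=\int_t^1\beta_{n,K+1}(s)\,\frac{ds}s,$$
since both sides vanish at $t=1$ and have the same derivative. It follows that
$$\bar\nu_{n,K}=\int_0^1\bar Q_s\,\beta_{n,K+1}(s)\,ds,\qquad\bar Q_s=\frac1s\int_0^sQ_t\,dt.$$
The proof of Lemma 2 now gives (2) and (3) for $\bar\nu$, with factor $1+\theta/(K+1)$. For $\theta=1$, the factors from $1$ to $K-1$ multiply to $(K+1)/2$. Since $\bar\nu_{n,1}=\nu_{n,1}$, the lower bounds transfer. ∎

## 4 Optimal rank $k$

The recommendation in [11] is to use $k=1$. The next theorem justifies this choice at the level of distributions and limits what it can gain.

**Theorem 4.1.** *Let $\mu$ be continuous on $\mathbb R^d$, and let $k\ge2$ and $\theta>0$.*

*(a) Every convex error satisfies $D(\nu_{n,1})\le\sup_{m\ge n+k-1}D(\nu_{m,k})$ and*
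$$\limsup n^\theta D(\nu_{n,k})\ge\prod_{i=1}^{k-1}\Big(1+\frac\theta i\Big)\cdot\limsup n^\theta D(\nu_{n,1}).$$

*(b) Let $D(\nu)=\sup_{\varphi\in\mathcal F}|\int\varphi\,d(\nu-\mu)|$ for a uniformly bounded class $\mathcal F$. If $D(\nu_{n,1})=O(n^{-\theta})$, then $D(\nu_{n,k})=O(n^{-\theta}\log^{k-1}n)$.*

*(c) If $\mathrm{KL}(\nu_{n,1}\|\mu)=O(n^{-\theta})$, then $\mathrm{KL}(\nu_{n,k}\|\mu)=O(n^{-\theta}\log^{2k-2}n)$.*

Part (b) covers total variation and, for bounded support, the 1-Wasserstein distance.

*Proof.* Part (a) follows by iterating Lemma 2. For the other parts, we approximate $\beta_{n,k}$ by a signed combination of the densities $\beta_{m,1}$ with $m\asymp n$. Constants may depend on $k$ and $\theta$, and $n$ is large.

Put $N=n-k-1$ and $M=\lceil(k+\theta+1)\log_2n\rceil$. Let $J$ be the set of integers in $[3N/4,5N/4]$. Define $\Lambda P=(-\Delta)^{k-1}P(N)$, where $\Delta$ is the forward difference.

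The Markov and Bernstein inequalities [6, Ch. 4] state that a polynomial $P$ of degree at most $M$ satisfies
$$|P'(x)|\le\min\{M^2,\,M(1-x^2)^{-1/2}\}\max_{[-1,1]}|P|\qquad(|x|<1).$$
Since $M^2=o(N)$, the first bound, rescaled, shows that the maximum of $|P|$ on $[3N/4,5N/4]$ is at most $2\max_J|P|$. Applying the second bound $k-1$ times on nested intervals gives
$$|\Lambda P|\le\max_{[N,N+k]}|P^{(k-1)}|\le C(M/N)^{k-1}\max_J|P|.$$
By the Hahn–Banach theorem, there are numbers $c_j$ such that, for all such $P$,
$$\Lambda P=\sum_{j\in J}c_jP(j),\qquad\sum_j|c_j|\le C(M/N)^{k-1}.$$

Write $1-t=e^{-s}$. On $|x-N|\le N/4$, the function $e^{-sx}$ differs from its degree-$M$ Taylor polynomial at $N$ by at most
$$e^{-sN}\sum_{i>M}\frac{(sN/4)^i}{i!}\le2^{-M}e^{-sN/2}.$$
Since $\Lambda$ maps $e^{-sx}$ to $t^{k-1}(1-t)^N$, we obtain
$$\Big|t^{k-1}(1-t)^N-\sum_jc_j(1-t)^j\Big|\le C2^{-M}(1-t)^{N/2}.$$
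Multiply by the normalizing constant of $\beta_{n,k}$, which is at most $n^k$. Use $\beta_{j+2,1}(t)=(j+1)(1-t)^j$, and integrate against $Q_t-\mu$. With $n'=\lfloor N/2\rfloor+2$, this yields
$$\nu_{n,k}-\mu=\sum_{j\in J}a_j(\nu_{j+2,1}-\mu)+\zeta,\tag{16}$$
where $\sum|a_j|\le CM^{k-1}$ and $|\zeta|\le n^{-\theta}(\nu_{n',1}+\mu)$. Part (b) follows.

Under the hypothesis of (c), all measures in (16) are absolutely continuous with respect to $\mu$. With $u_{m,k}=d\nu_{m,k}/d\mu-1$, we have
$$|u_{n,k}|\le\sum_j|a_j|\,|u_{j+2,1}|+|u_{n',1}|+2n^{-\theta}.$$
Let $\Psi(u)=(1+u)\log(1+u)-u$. Up to absolute constants, $\mathrm{KL}(\nu_{m,k}\|\mu)$ equals $\int\Psi(|u_{m,k}|)\,d\mu$. On $[0,\infty)$, the function $\Psi$ is convex and increasing, and $\Psi(Su)\le S^2\Psi(u)$ for $S\ge1$. Taking $S=2+\sum|a_j|$ and applying Jensen's inequality gives $\mathrm{KL}(\nu_{n,k}\|\mu)=O(S^2n^{-\theta})$, which is (c). ∎

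## 5 Conclusion

The convergence results of [11] can be made quantitative, but only up to a fixed limit. On the line, every continuous distribution has KS order $k/n$. In KL divergence the tails matter: log-concave laws have order $k/n$, while the fastest laws have no finite moments and reach exactly the rates allowed by the series test. Rank one is asymptotically best, although its polynomial exponent is shared by every fixed rank.

These statements concern the unconditional synthetic law, and the lower bounds hold along infinitely many sample sizes. By Jensen's inequality, the lower bounds also apply to the expected error of the law conditional on the sample. The upper bounds do not transfer in this way. We have not determined whether the logarithms in Theorem 4.1 are necessary, or the exact speed limit among full-dimensional densities when $d\ge2$.

## References

[1] T. Ahmad, M. M. Kalan, F. Portier, G. Stupfler. Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. *NeurIPS*, 2025.

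[2] G. Biau, L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[3] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24, 1996.

[4] N. V. Chawla, K. W. Bowyer, L. O. Hall, W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *J. Artif. Intell. Res.* 16, 2002.

[5] H. A. David, H. N. Nagaraja. *Order Statistics*, 3rd ed. Wiley, 2003.

[6] R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] L. Devroye, C. S. Penrod. Distribution-free lower bounds in density estimation. *Ann. Statist.* 12, 1984.

[8] D. Elreedy, A. F. Atiya. A comprehensive analysis of synthetic minority oversampling technique (SMOTE) for handling class imbalance. *Inform. Sci.* 505, 2019.

[9] D. Elreedy, A. F. Atiya, F. Kamalov. A theoretical distribution analysis of synthetic minority oversampling technique (SMOTE) for imbalanced learning. *Mach. Learn.* 113, 2024.

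[10] F. Kamalov. Asymptotic behavior of SMOTE-generated samples using order statistics. *Gulf J. Math.*, 2024.

[11] F. Kamalov, H. Sulieman, W. Pedrycz. Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927, 2026.

[12] P. Lyu, Z. Ma, L. Zhang, A. R. Zhang. Bias-corrected data synthesis for imbalanced learning. arXiv:2510.26046, 2025.

[13] A. Sakho, E. Malherbe, E. Scornet. Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. *AISTATS*, PMLR 300, 2026.

[14] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] E. Xia, J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.
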